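\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}\ \ }
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Perpetual Oscillations in Recurrent Neural Networks:\\ A Proof by Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the free evolution of continuous-time Recurrent Neural Networks (RNNs)
with hyperbolic tangent activation and a state matrix made of $2\times2$
skew-symmetric diagonal blocks. Casoni, Guidi, Betti, Melacci and Gori showed
that these networks have an invariant of the motion and that each block travels
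along a smooth closed curve. We give a simpler proof. An explicit change of
variables turns each block into the equation $\dot z=i\lambda(t)z$ with
$\lambda$ real, that is, into a rotation of the complex plane. The invariant and
the closed orbits both follow from this one equation, without the implicit
function theorem, the topology of level sets or the Poincar\'e--Bendixson
theorem. The same equation gives the exact period.
\end{abstract}

\section{Introduction}\label{sec:intro}
A recurrent network that generates a signal without input must keep its state
from diverging and from coming to rest. Skew-symmetric state matrices are natural
candidates for this task, and they have been used to stabilize both deep and
recurrent architectures \cite{haber,chang}. In the linear case their effect is
easy to explain: the state rotates. With a nonlinear activation the orbits are no
longer circles, and this explanation seems to be lost. Casoni et al.\
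\cite{casoni} proved that oscillations nevertheless persist for the hyperbolic
tangent. Their main result has three parts: an invariant of the motion for two
neurons (Proposition~2 of \cite{casoni}), the fact that the planar orbits are
smooth simple closed curves (Corollary~1), and the extension to block-diagonal
matrices of any size (Proposition~3 and the conclusion drawn from it).

\parhead{Contributions}
We show that the linear explanation still applies, once the state is written in
suitable coordinates. Specifically: ($i$) we give an elementary change of
variables under which the two-neuron network is a rotation with variable speed;
($ii$) we deduce all three parts of the result of \cite{casoni}, using only
calculus and the existence and uniqueness of solutions; ($iii$) as a by-product,
we compute the period. The whole proof is in Section~\ref{sec:nonlinear}.

\section{State Space Dynamics}\label{sec:dynamics}
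\parhead{Overview of earlier arguments}
Closed orbits of a planar conservative system are usually obtained in two stages:
one first finds an invariant, and then argues geometrically. In \cite{casoni} the
second stage is a study of the level sets. Earlier, Galimberti, Xu and
Ferrari-Trecate \cite{gal1} had observed that $\tanh$ networks with an invertible
skew-symmetric matrix are Hamiltonian, with a $\log\cosh$ energy. Galimberti et
al.\ \cite{gal2} showed that the planar solutions are periodic, with a period
that increases with the energy.\footnote{We rely on the statement in the main
text of \cite{gal2}. We have not examined its proof in Appendix~II-B, so
Remark~\ref{rem:compare} makes no claim about that proof.} The planar system is
also the replicator dynamics of Matching Pennies in rescaled log-odds
coordinates. In that setting, periodicity has been proved for wider classes of
games with the Poincar\'e--Bendixson theorem \cite[Theorem~10]{ps},
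\cite[Theorem~4.5]{regret}.

Mapping level curves to circles is a classical idea. It underlies the Morse lemma
and the study of the Lotka--Volterra period in \cite{waldvogel}; see also
\cite{hongler} for explicit cycles in related population models. The map that we
use is classical too. It converts Lobachevsky coordinates on the hyperbolic plane
into those of the hyperboloid model, and Eq.~\eqref{eq:modulus} below is a form
of the hyperbolic Pythagorean theorem \cite{ratcliffe}. Our contribution is the
observation that this map turns the network into a rotation, which we have not
seen elsewhere. No hyperbolic geometry is needed to check it.

\parhead{The model}
The state $x(t)\in\R^n$ of a network without input solves
\begin{equation}\label{eq:rnn}
\dot x(t)=\sigma(Ax(t)),\qquad x(0)=\bar x,
\end{equation}
where $A$ is a real skew-symmetric matrix and $\sigma$ acts on each component.
When $\sigma$ is the identity or $\tanh$, the right-hand side is smooth and
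globally Lipschitz. The solution is therefore unique, smooth and defined for all
times. We write
\[
A_\omega:=\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix},
\qquad \omega\in\R\setminus\{0\}.
\]

\section{Linear RNNs}\label{sec:linear}
Let $A=A_\omega$ and let $\sigma$ be the identity. Then $z=x_1+ix_2$ satisfies
$\dot z=i\omega z$, so $z(t)=e^{i\omega t}z(0)$. This formula shows both that
$|z|$ is conserved and that the orbits are circles. The angular speed need not be
constant for such a formula to hold. For any continuous real function $\lambda$,
\begin{equation}\label{eq:rotation}
\dot z=i\lambda(t)z
\quad\Longrightarrow\quad
z(t)=e^{i\theta(t)}z(0),\qquad \theta(t):=\int_0^t\lambda(s)\,ds,
\end{equation}
because $e^{-i\theta}z$ has zero derivative. We now put the nonlinear network in
this form.

\section{Nonlinear Activation Function}\label{sec:nonlinear}
\subsection{Two neurons}
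Let $\sigma=\tanh$ and $A=A_\omega$. In the rescaled variables
$(p,q):=(\omega x_1,\omega x_2)$, Eq.~\eqref{eq:rnn} reads
\begin{equation}\label{eq:pq}
\dot p=-\omega\tanh q,\qquad \dot q=\omega\tanh p.
\end{equation}

\begin{proposition}\label{prop:rotation}
The map
\[
(p,q)\longmapsto z:=\sinh p\,\cosh q+i\sinh q
\]
is a diffeomorphism of $\R^2$ onto $\C$, and
\begin{equation}\label{eq:modulus}
1+|z|^2=(\cosh p\,\cosh q)^2.
\end{equation}
Along every solution of Eq.~\eqref{eq:pq},
\begin{equation}\label{eq:key}
\dot z=\frac{i\omega}{\cosh p}\,z.
\end{equation}
\end{proposition}

\begin{proof}
Write $z=u+iv$. The map has the smooth inverse $q=\arsinh v$,
$p=\arsinh\bigl(u/\sqrt{1+v^2}\bigr)$. Eq.~\eqref{eq:modulus} holds because
$1+v^2+u^2=(1+\sinh^2p)\cosh^2q$. Finally, by the chain rule,
\[
\dot u=-\omega\sinh q\,\Bigl(\cosh p-\frac{\sinh^2p}{\cosh p}\Bigr)
      =-\frac{\omega v}{\cosh p},
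\qquad
\dot v=\omega\cosh q\,\tanh p=\frac{\omega u}{\cosh p}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:closed}
For $\sigma=\tanh$ and $A=A_\omega$, the function
\[
H_\omega(x):=\frac1\omega\log\bigl(\cosh(\omega x_1)\cosh(\omega x_2)\bigr)
\]
is constant along the solution of Eq.~\eqref{eq:rnn}. If $\bar x\neq0$, the
solution is periodic. Its orbit is a smooth closed curve without
self-intersections, and it is the whole level set
$\{H_\omega=H_\omega(\bar x)\}$.
\end{corollary}

\begin{proof}
By Eqs.~\eqref{eq:key} and~\eqref{eq:rotation}, $z(t)=e^{i\theta(t)}z(0)$ with
$\dot\theta=\omega/\cosh p$. Thus $|z|$ is constant. By Eq.~\eqref{eq:modulus},
so are $c:=\cosh p\cosh q$ and $H_\omega=\omega^{-1}\log c$.

Let $\bar x\ne0$, so that $z(0)\neq0$. Since $\cosh p\le c$, the angle $|\theta|$
increases at rate at least $|\omega|/c$, and it reaches $2\pi$ at a finite time
$T$. During $[0,T]$, therefore, $z$ goes exactly once around the circle
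$|z|=|z(0)|$. Hence $x(T)=\bar x$, and by uniqueness $x$ is $T$-periodic. Its
orbit is the image of this circle under the diffeomorphism $z\mapsto x$. This
image is a smooth simple closed curve, and by Eq.~\eqref{eq:modulus} it is the
stated level set.
\end{proof}

\subsection{Any number of blocks}
We can now state the result of \cite{casoni} in full.

\begin{theorem}\label{thm:main}
Let $\sigma=\tanh$, $n=2d$ and $A=\diag(A_{\omega_1},\dots,A_{\omega_d})$. For
every solution of Eq.~\eqref{eq:rnn}:
\begin{enumerate}
\item The function
\[
H(x):=\sum_{j=1}^d\frac1{\omega_j}
\log\bigl(\cosh(\omega_jx_{2j-1})\cosh(\omega_jx_{2j})\bigr)
\]
is constant along the solution, and so is each of its $d$ terms.
\item Each pair $(x_{2j-1},x_{2j})$ either stays at the origin or moves
periodically around a smooth closed curve without self-intersections.
\item The solution is bounded and, if $\bar x\neq0$, it has no limit as
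$t\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The $j$-th pair solves the two-neuron equation with $\omega=\omega_j$, so
Corollary~\ref{cor:closed} gives the first two claims. The third follows because
a continuous periodic function is bounded, and has a limit only if it is
constant.
\end{proof}

The weights $\omega_j$ may have either sign. Appending zero rows and columns to
$A$, as in the odd-dimensional case mentioned in \cite{casoni}, only adds
coordinates that stay constant.

\begin{remark}[What has been removed]\label{rem:compare}
Checking that $H_\omega$ is conserved already takes a single computation in
\cite{casoni}. The substance lies in passing to closed orbits. There,
\cite{casoni} uses the compactness of the sublevel sets, the implicit function
theorem, the classification of compact one-dimensional manifolds, and the simple
connectivity of the sublevel sets, from which it infers that the level set is a
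single loop. Simple connectivity is asserted without proof, and one must still
show that the solution travels around the entire loop. The proofs in
\cite{ps,regret} rely instead on the Poincar\'e--Bendixson theorem. Here, an
explicit inverse and two derivatives replace all of these steps, and they produce
the invariant as well. The generic Morse substitution
$a\mapsto\operatorname{sgn}(a)\sqrt{2\log\cosh a}$ in each coordinate would also
give circles, but its smoothness at $a=0$ needs a separate argument.
\end{remark}

\begin{remark}[Other matrices and activations]
The informal discussion in \cite{casoni} also concerns arbitrary skew-symmetric
matrices and odd, bounded, continuous activations, although no theorem is proved
there in that generality. These assumptions alone do not prevent a moving state
from converging. For $\sigma=\sin$ and $A=A_1$, the line $x_1+x_2=\pi$ is
invariant and $\dot x_2=\sin x_2$ on it, so the solution starting at
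$(\pi/2,\pi/2)$ tends to $(0,\pi)$.

A correct general statement follows from the energy of \cite{gal1,gal2}. Let $A$
be skew-symmetric, let $\sigma$ be continuous, and set $\Phi(a):=\int_0^a\sigma$
and $E(x):=\sum_k\Phi((Ax)_k)$. Along any solution,
$\frac{d}{dt}E(x)=\dot x\cdot A\dot x=0$. Suppose also that $A$ is invertible,
that $a\sigma(a)>0$ for $a\neq0$, and that $\Phi(a)\to\infty$ as $|a|\to\infty$;
the last two conditions hold for $\tanh$ and hardtanh. Then the level sets of $E$
are bounded, and so are the solutions. A convergent solution must tend to an
equilibrium, and the only one is the origin. This forces $E(\bar x)=0$, that is,
$\bar x=0$.
\end{remark}

\section{Frequency Analysis}\label{sec:frequency}
Eq.~\eqref{eq:key} also tells us how fast each orbit is traveled.

\begin{proposition}\label{prop:period}
In the setting of Corollary~\ref{cor:closed}, let $\bar x\neq0$,
$c=\cosh(\omega\bar x_1)\cosh(\omega\bar x_2)$ and $k=\sqrt{1-c^{-2}}$. The least
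period of the solution is
\[
T=\frac{4K(k)}{|\omega|},\qquad\text{where}\quad
K(k):=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-k^2\cos^2\varphi}}.
\]
\end{proposition}

\begin{proof}
Write $z=\sqrt{c^2-1}\,e^{i\varphi}$ with $\varphi=\varphi(0)+\theta$. Then
$\cosh^2q=1+(c^2-1)\sin^2\varphi$, and so
\[
\dot\varphi=\frac{\omega}{\cosh p}=\frac{\omega\cosh q}{c}
=\omega\sqrt{1-k^2\cos^2\varphi}.
\]
Integrating $d\varphi/|\dot\varphi|$ over one full turn gives the formula.
\end{proof}

The period increases with $c$, which recovers the monotonicity stated in
\cite{gal2}. It tends to the linear value $2\pi/|\omega|$ as $\bar x\to0$. For
large weights, the classical expansion
$K(k)=\log\bigl(4/\sqrt{1-k^2}\bigr)+o(1)$ as $k\to1^-$ \cite[\S19.12]{dlmf}
gives, for fixed $\bar x\ne0$,
\[
T=\frac{4\log(4c)+o(1)}{|\omega|}\longrightarrow
4\bigl(|\bar x_1|+|\bar x_2|\bigr)\qquad\text{as }|\omega|\to\infty.
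\]
In this limit the frequency depends only on the initial state. This is consistent
with the simulations of \cite{casoni}, in which $\tanh$ networks with different
values of $\omega$ produced similar spectra.

\section{Conclusions}\label{sec:conclusions}
In the coordinate $z=\sinh p\cosh q+i\sinh q$, each skew-symmetric block of a
$\tanh$ network rotates as in the linear case, with its angular speed divided by
$\cosh p$. The invariant of Casoni et al.\ is a function of the radius, the
closed orbits are images of circles, and the period is the time of one turn. The
change of variables is specific to the hyperbolic tangent and to $2\times2$
blocks, which is the setting of their theorem.

\end{document}
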